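# Empirical Bayes Estimates That Are Minimax in Every Row and Column of a Two-Way Additive Layout

Claude

*Autonomous unpublished manuscript*

## Abstract

Shrinkage lowers the total risk in a two-way table, possibly at the expense of individual rows and columns. We ask whether least squares can be improved in all rows and all columns at once, and by how much. In the Gaussian additive model with known variance and any connected design, this is possible if and only if there are at least three rows and three columns. A closed-form estimator achieves it.

We then consider large, well-connected tables with bounded counts, comparable numbers of rows and columns, and effects on the scale of their standard errors. We find the largest limiting Bayes saving compatible with the requirement. One empirical Bayes estimator attains it without knowing the distribution of the effects, and meets the requirement exactly at every parameter value. When the two factors have one common precision and one common normal distribution of effects, no estimator that returns additive tables can do the same.

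## 1. Introduction

Suppose that the cell averages of an $r\times c$ table are independent, with

$$
y_{ij}\sim N(\eta_{ij},\sigma^2/K_{ij}),\qquad \eta_{ij}=\alpha_i+\beta_j. \tag{1.1}
$$

The effects $\theta=(\alpha,\beta)$ are unknown, and the counts $K_{ij}$ and the variance are known. We take $\sigma^2=1$. Cells with $K_{ij}=0$ are unobserved, but the design is assumed connected, so that all $rc$ means are estimable.

Weinstein (2015) studied empirical Bayes estimation in unbalanced layouts. For one factor, the group-linear estimator of that thesis is minimax in every dimension and approaches an oracle that may exploit dependence between means and variances (see also Weinstein et al., 2018). For two factors, the thesis and Brown, Mukherjee and Weinstein (2018) tune the best linear unbiased predictor (BLUP) by an unbiased risk estimate, and compare it asymptotically with the best member of its family.

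These guarantees concern the total loss. A table, however, is often read one line at a time. If rows are varieties and columns are sites, a breeder uses a row and a grower uses a column. Each has reason to refuse an estimator that can be worse than least squares on that line. We therefore ask for minimaxity in each of the $r+c$ lines, and for the oracle that goes with this requirement.

There are two bodies of related work. Brown (1975) and Shinozaki (1980) studied improvement under several quadratic losses at once. Abu-Shanab et al. (2012) and Matsuda and Strawderman (2022) improve every column of an unrestricted matrix of means. Additivity creates a further difficulty. A row's own effect enters all of its cells, and a single effect cannot be estimated uniformly better. The harm done to a row by shrinking the row effects must be repaid by shrinking the column effects, and conversely.

The second body of work limits the harm to a single coordinate. It includes the restricted Bayes rules of Hodges and Lehmann (1952) and Bickel (1983), the limited translation rules of Efron and Morris (1971, 1972), and the recent empirical Bayes treatment of Koenker and Gu (2026). There the statistician chooses the permitted harm. In our problem it is determined by the savings on the other factor, which leads to a coupled restricted Bayes problem.

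The paper is organized as follows. Section 2 settles existence for all connected designs. Section 3 introduces the oracle, for designs with bounded counts and a large spectral gap. Section 4 shows, for those designs, that an exactly minimax procedure attains the oracle and that none can exceed it in Bayes risk. Section 5 gives consequences for equal precisions. Except in Section 2, proofs are deferred to the Appendix.

## 2. Model Setup and a Linewise Minimax Estimator

Let $\ell_{ij}=e_i+e_{r+j}\in\mathbb R^{r+c}$, so that $\eta_{ij}=\ell_{ij}^\top\theta$. The vector of row and column totals is

$$
T=\sum_{i,j}K_{ij}y_{ij}\ell_{ij}\sim N(\mathsf N\theta,\mathsf N),\qquad \mathsf N=\sum_{i,j}K_{ij}\ell_{ij}\ell_{ij}^\top .
$$

By connectedness, the kernel of $\mathsf N$ is spanned by $(1_r,-1_c)$. The weighted least squares estimator is $\widehat\eta^{LS}_{ij}=\ell_{ij}^\top \mathsf N^\dagger T$. Define the saving of an estimator in a cell by

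$$
\Delta_{ij}(\theta)=E_\theta(\widehat\eta^{LS}_{ij}-\eta_{ij})^2-E_\theta(\widehat\eta_{ij}-\eta_{ij})^2 .
$$

A *line* is a row or a column. We call $\widehat\eta$ *linewise minimax* if

$$
\sum_j\Delta_{ij}(\theta)\ge0\ \text{ for all } i,\theta,\qquad \sum_i\Delta_{ij}(\theta)\ge0\ \text{ for all } j,\theta .
$$

Least squares is minimax with constant risk in each line, which explains the name. An estimator is *additive* if its values are additive tables. We do not require this in general.

Let $R\in\mathbb R^r$ and $C\in\mathbb R^c$ be the row and column totals, each centered to sum to zero. Put

$$
\widehat\eta^{RC}_{ij}=\widehat\eta^{LS}_{ij}-\frac{r}{r-1}\,\frac{R_i}{4\|R\|^2+3\|C\|^2}-\frac{c}{c-1}\,\frac{C_j}{3\|R\|^2+4\|C\|^2}. \tag{2.1}
$$

**Theorem 2.1.** *For every connected design the following hold.*

*(a) If $\min(r,c)\le2$, every linewise minimax estimator equals $\widehat\eta^{LS}$ almost surely.*

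*(b) If $r,c\ge3$, the additive estimator (2.1) has strictly smaller risk than $\widehat\eta^{LS}$ in every line, at every $\theta$.*

*Proof.* (a) Say $r\le2$. Fix a column $j$ and a point $\theta_0$. Let $X$ be column $j$ of $\widehat\eta^{LS}$. In the submodel $\theta=\theta_0+\sum_i h_i\mathsf N^\dagger\ell_{ij}$, $h\in\mathbb R^r$, the nondegenerate normal vector $X$ is sufficient, and its mean ranges over $\mathbb R^r$.

Suppose that column $j$ of a linewise minimax estimator differs from $X$ with positive probability. By strict convexity, its average with $X$ has strictly smaller risk than $X$. So does the conditional expectation of that average given $X$. This contradicts the admissibility, under squared error, of a normal vector of dimension at most two with known covariance (James and Stein, 1961).

(b) Write $\widehat\eta^{RC}=\widehat\eta^{LS}-g$, and set

$$
x=\|R\|^2,\quad z=\|C\|^2,\quad p=4x+3z,\quad q=3x+4z,\quad \rho=\tfrac r{r-1},\quad \kappa=\tfrac c{c-1}.
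$$

For every design, $\operatorname{Cov}(T,\widehat\eta_{ij}^{LS})=\ell_{ij}$. Stein's identity therefore gives $\Delta_{ij}=E(2\partial_{ij}g_{ij}-g_{ij}^2)$, where $\partial_{ij}$ is the derivative in $T$ along $\ell_{ij}$. The identity applies because $g$ is smooth off the origin and homogeneous of degree $-1$ in $(R,C)$, a nondegenerate normal vector of dimension $r+c-2\ge4$. We have

$$
\partial_{ij}g_{ij}=\frac1p+\frac1q-\frac{\rho R_i(8R_i+6C_j)}{p^2}-\frac{\kappa C_j(6R_i+8C_j)}{q^2}.
$$

Since $\sum_jC_j=0$,

$$
\frac1c\sum_j(2\partial_{ij}g_{ij}-g_{ij}^2)=\frac2p+\frac2q-\frac{(16+\rho)\rho R_i^2}{p^2}-\frac{(16+\kappa)z}{(c-1)q^2}.
$$

Centering gives $\rho R_i^2\le x$. Also $\rho,\kappa\le3/2$ and $c-1\ge2$. The last display is thus at least

$$
\frac2p+\frac2q-\frac{35x}{2p^2}-\frac{35z}{4q^2}
=\frac{7\{3(x+z)(2x-5z)^2+z^2(17x+27z)\}}{8p^2q^2},
$$

which is positive almost surely. Columns follow by symmetry. □

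*Remarks.*

1. Shrinking the totals rather than the fitted effects is the device of Berger (1976). It is why the counts disappear from the calculation.

2. A common denominator does not work. Take $g_{ij}=(k\rho R_i+k'\kappa C_j)/(x+\lambda z)$ with $\lambda>0$. At $C=0$ and $R\propto e_i-1_r/r$, the average of $2\partial_{ij}g_{ij}-g_{ij}^2$ over row $i$ has the sign of $2(k'-k)-\rho k^2$. At the corresponding point for a column, the sign is that of $2(k-k')-\kappa k'^2/\lambda$. One of these is negative unless $k=k'=0$. By homogeneity, that line is harmed when the mean of $(R,C)$ is far out along that ray.

## 3. A Compound Decision Problem for Rows and Columns

To measure how much can be saved, fix $L\ge1$ and let $r\to\infty$ through connected designs that satisfy:

I. $c\le Lr$, and $K_{ij}\le L$ for all $i,j$.

II. The smallest nonzero eigenvalue of $\mathsf N$ is at least $r/L$.

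Condition II permits empty cells. It holds automatically if no cell is empty and $c\ge r/L$.

Let $K_{i+}$ and $K_{+j}$ be the total counts in row $i$ and column $j$, and put

$$
a_i=\sqrt r(\alpha_i-\bar\alpha),\quad b_j=\sqrt r(\beta_j-\bar\beta),\quad s_i=r/K_{i+},\quad t_j=r/K_{+j}.
$$

The diagonal entries of $\mathsf N$ lie between $r/(2L)$ and $L^2r$. Hence $s_i,t_j\in J=[L^{-2},2L]$ and $c\asymp r$.

Let $A_i,B_j$ be the least squares estimates of $a_i,b_j$. Their variances are approximately $s_i,t_j$. We measure savings by $d_{ij}=r\Delta_{ij}$, and write $\bar d$ for their average over the table. On this scale the risk of least squares in a cell is $s_i+t_j+O(1/r)$.

Following the treatment of one factor in Weinstein (2015), we pair each effect with its variance. Let $G_r$ and $H_r$ be the empirical distributions of $(a_i,s_i)$ and $(b_j,t_j)$.

A single cell then resembles the following problem. We observe $s,t$ and

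$$
A=a+\sqrt s\,Z,\qquad B=b+\sqrt t\,Z',
$$

with $Z,Z'$ independent standard normal. We estimate $a+b$ by $A+B-\psi(A,s,B,t)$. With $\xi=\sqrt sZ+\sqrt tZ'$, the saving of the rule $\psi$ is

$$
W_\psi(a,s,b,t)=E(2\xi\psi-\psi^2).
$$

For distributions $G,H$ on $\mathbb R\times J$, call a bounded measurable rule *feasible* if

$$
\int W_\psi(a,s,\cdot)\,dH\ge0\ \text{ for all }(a,s),\qquad
\int W_\psi(\cdot,b,t)\,dG\ge0\ \text{ for all }(b,t). \tag{3.1}
$$

Call it *strictly feasible* if both left sides are bounded below by a positive constant. The constraints extend beyond the supports of $G$ and $H$, because one exceptional line does not change the limiting distributions. The oracle saving is

$$
\Gamma(G,H)=\sup\Big\{\int W_\psi\,d(G\otimes H):\ \psi\text{ feasible}\Big\}. \tag{3.2}
$$

For a finite prior measure $\Pi$ on $(\mathbb R\times J)^2$, let $\psi_\Pi=E_\Pi(\xi\mid A,s,B,t)$. Let $\|\cdot\|_\Pi$ be the $L^2$ norm under the resulting measure of the observations, and put $\mathcal I(\Pi)=\|\psi_\Pi\|_\Pi^2$. This is the unrestricted Bayes saving, since

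$$
\int W_\psi\,d\Pi=\mathcal I(\Pi)-\|\psi-\psi_\Pi\|_\Pi^2. \tag{3.3}
$$

Let $\mathcal C$ be the set of smooth compactly supported rules. Fix a countable, uniformly dense subset $\mathcal C_0$ that is closed under rational scaling. Put

$$
\psi^\circ=\arctan A+\arctan B,\qquad \Psi=\{\psi+\gamma\psi^\circ:\ \psi\in\mathcal C_0,\ \gamma\in\mathbb Q\}.
$$

**Lemma 3.1.** *For all $G,H$,*

$$
0<\Gamma(G,H)=\min_{\mu,\nu}\ \mathcal I(G\otimes H+\mu\otimes H+G\otimes\nu), \tag{3.4}
$$

*where $\mu,\nu$ range over finite measures on $\mathbb R\times J$. The supremum (3.2) is unchanged if it is restricted to strictly feasible members of $\Psi$.*

This is a two-factor form of the Hodges–Lehmann duality. The measure $\mu$ describes exceptional rows that meet ordinary columns, and $\nu$ describes the reverse.

## 4. An Empirical Bayes Estimator and Its Risk Properties

The estimator has two parts. One selects among rules that appear feasible. The other saves enough in every line to cover the errors of that selection.

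Enumerate $\Psi$ as $\psi_1=0,\psi_2,\dots$. The function

$$
w_m=2(s\partial_A+t\partial_B)\psi_m-\psi_m^2
$$

is unbiased for $W_{\psi_m}$. Let $\widehat V_m$ be the average of $w_m(A_i,s_i,B_j,t_j)$ over the table. Let $\widehat U_m$ be the supremum of the negative parts of the two functions

$$
(a,s)\mapsto\frac1c\sum_jE_Z\,w_m(a+\sqrt sZ,s,B_j,t_j),\qquad
(b,t)\mapsto\frac1r\sum_iE_Z\,w_m(A_i,s_i,b+\sqrt tZ,t).
$$

These statistics estimate the value of $\psi_m$ and its largest violation of (3.1).

**Definition 4.1.** Let $S^2=1+(\sum_iA_i^2+\sum_jB_j^2)/r$. Given $\gamma>0$ and a positive integer $M$, define weights that sum to one by

$$
\widehat\omega_m\propto(M^{-4}-\widehat U_m)_+\exp(M\widehat V_m),\qquad m\le M.
$$

With $\chi(x)=\min\{1,(M-x)_+\}$, put

$$
g^M_{ij}=\chi(S)\sum_{m\le M}\widehat\omega_m\psi_m(A_i,s_i,B_j,t_j),\qquad
g^\circ_{ij}=\frac\gamma S\Big(\arctan\frac{A_i}S+\arctan\frac{B_j}S\Big).
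$$

The estimator is

$$
\widehat\eta^*=\widehat\eta^{LS}-r^{-1/2}\{(1-M^{-1})g^M+M^{-1}g^\circ\}.
$$

Exponential weighting of risk estimates follows Leung and Barron (2006). Bounding the correction to each coordinate, as $g^\circ$ does, goes back to Efron and Morris (1972) and Stein (1981).

For the converse we need a random-effects model that realizes a given pair $G,H$. Order the rows by $s_i$. Let $s(u)$, $0<u<1$, be the quantile function of $s$ under $G$, and let $G_u$ be the conditional law of $a$ given $s=s(u)$. Do the same for columns. Let $P$ be the prior under which all effects are independent, with

$$
\sqrt r\,\alpha_i\sim r\int_{(i-1)/r}^{i/r}G_u\,du,\qquad
\sqrt r\,\beta_j\sim c\int_{(j-1)/c}^{j/c}H_v\,dv. \tag{4.1}
$$

If effects and variances are independent under $G$ and $H$, this is the usual model with i.i.d. effects within each factor.

**Theorem 4.2.** *There are $\gamma>0$, $r_0$ and $M=M_r\to\infty$, depending only on $L$ and the enumeration of $\Psi$, such that the following hold under Conditions I and II.*

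*(a) For $r\ge r_0$, the estimator $\widehat\eta^*$ has strictly smaller risk than $\widehat\eta^{LS}$ in every line, at every $\theta$.*

*(b) Consider any nonrandom sequence of effects for which $(\sum_ia_i^2+\sum_jb_j^2)/r$ is bounded and $(G_r,H_r)\to(G,H)$ weakly. Then*

$$
\liminf_{r\to\infty}\ \bar d(\theta,\widehat\eta^*)\ge\Gamma(G,H).
$$

*(c) Suppose that $a,b$ have mean zero and finite variance under $G,H$. Suppose also that the empirical distributions of the $s_i$ and $t_j$ converge weakly to the corresponding marginals. Then every sequence of linewise minimax estimators satisfies*

$$
\limsup_{r\to\infty}\int\bar d(\theta,\widehat\eta)\,dP\ \le\ \Gamma(G,H)\ =\ \lim_{r\to\infty}\int\bar d(\theta,\widehat\eta^*)\,dP .
$$

*Remark.* Part (a) has no error term and no restriction on $\theta$. The competitors in (c) may be nonlinear, asymmetric and designed with knowledge of $G$ and $H$. Effects may depend on variances in any way, subject to the stated moment conditions.

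## 5. The Case of Equal Precisions

Suppose now that the variance marginals of $G$ and $H$ are point masses at $s$ and $t$. This covers balanced designs for which $c/r$ converges. We identify $G,H$ with distributions of effects.

For $G=N(0,\tau_A^2)$ and $H=N(0,\tau_B^2)$, the unrestricted Bayes rule is linear and corresponds to the BLUP. It saves $\Gamma_A+\Gamma_B$, where

$$
\Gamma_A=\frac{s^2}{s+\tau_A^2},\qquad \Gamma_B=\frac{t^2}{t+\tau_B^2}.
$$

**Theorem 5.1.** *For these normal distributions, $\Gamma(G,H)<\Gamma_A+\Gamma_B$. If $\Gamma_A\le\Gamma_B$ and $\tau_B>0$, then*

$$
0.81\big(\Gamma_A+\sqrt{\Gamma_A\Gamma_B}\big)\ \le\ \Gamma(G,H)\ \le\ \big(2+t/\tau_B^2\big)\sqrt{\Gamma_A\Gamma_B}.
$$

When $\Gamma_A=\Gamma_B$, at least 81% of the Bayes saving can therefore be kept. When they differ, and $\tau_B^2/t$ is bounded away from zero, the order of the saving is their geometric mean rather than their sum.

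For example, take one observation per cell, a fixed ratio $c/r\ge1$, and effects whose variances equal their sampling variances. The unrestricted total saving is asymptotically $(r+c)/2$. The best linewise minimax saving is asymptotically between $0.405(r+\sqrt{rc})$ and $1.5\sqrt{rc}$.

Under total squared error, projecting an estimate onto the additive tables can only help. Under the linewise requirement, insisting on additivity has a cost.

**Theorem 5.2.** *In the setting of Theorem 4.2(c), suppose that both variance marginals are the same point mass, that $G=H$, and that $\Gamma(G,G)<\mathcal I(G\otimes G)$. The last condition holds for normal $G$. Then there is $\varepsilon>0$ such that every sequence of additive linewise minimax estimators satisfies*

$$
\limsup_{r\to\infty}\int\bar d(\theta,\widehat\eta)\,dP\le\Gamma(G,G)-\varepsilon .
$$

Thus an optimal estimator must report interactions that are known to be absent from the true table.

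## 6. Concluding Remarks

Least squares can be improved for every row and every column as soon as each factor has three levels. Under Conditions I and II, the best limiting Bayes saving is the value of (3.2), and ignorance of the distribution of the effects costs nothing to first order.

We have not obtained a rate in Theorem 4.2, and Definition 4.1 is not tuned for small tables. Sparse designs are covered by Theorem 2.1 but not by the asymptotic theory, because their fitted effects can remain correlated.

## Appendix

### A.1. The covariance of the fitted effects

Write $\xi_{ij}=\sqrt r(\widehat\eta^{LS}_{ij}-\eta_{ij})$, and let $Y=(A_1,\dots,A_r,B_1,\dots,B_c)$. For an estimator $\widehat\eta^{LS}-r^{-1/2}g$ we have

$$
d_{ij}(g)=E(2\xi_{ij}g_{ij}-g_{ij}^2),
$$

which is concave in $g$.

**Lemma A.1.** *Under Conditions I and II, up to an error $O(1/r)$ in each entry that depends only on $L$,*

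$$
\operatorname{Cov}(Y)=\operatorname{diag}(s_1,\dots,s_r,t_1,\dots,t_c),\quad
\operatorname{Cov}(Y,\xi_{ij})=s_ie_i+t_je_{r+j},\quad
\operatorname{Var}\xi_{ij}=s_i+t_j .
$$

*Proof.* Let $D$ be the diagonal part of $\mathsf N$. Take $\ell,\ell'$ in the range of $\mathsf N$, with $\ell_1$ norms at most 2. Put $f=(\mathsf N-D)D^{-1}\ell$, and define $f'$ likewise. These vectors lie in the range of $\mathsf N$ and have entries $O(1/r)$. Using $\ell=\mathsf ND^{-1}\ell-f$ and then the same identity for $\ell'$,

$$
\ell'^\top \mathsf N^\dagger\ell=\ell'^\top D^{-1}\ell-\ell'^\top D^{-1}f+f'^\top \mathsf N^\dagger f .
$$

The second term is $O(r^{-2})$. So is the third, by Condition II. Apply this to the vectors $\ell_{ij}$ and to the contrasts that define the centered effects, and multiply by $r$. □

We use two consequences, both uniform in $\theta$ and in the design.

(i) The triple $(A_i-a_i,B_j-b_j,\xi_{ij})$ can be coupled to $(\sqrt{s_i}Z,\sqrt{t_j}Z',\sqrt{s_i}Z+\sqrt{t_j}Z')$ with $L^2$ error $o(1)$, uniformly in $i,j$.

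(ii) $\operatorname{Cov}(Y)$ has bounded operator norm. By Gaussian concentration, a function $f(Y)$ with Lipschitz constant $O(r^{-1/2})$ satisfies $\Pr(|f-Ef|>x)\le2e^{-\kappa rx^2}$ for some $\kappa>0$.

### A.2. Proof of Lemma 3.1

Write $\Pi_{\mu,\nu}$ for the measure in (3.4). Let $V(\psi)=\int W_\psi\,d(G\otimes H)$, and let $U(\psi)$ be the supremum of the negative parts of the two functions in (3.1). If $\psi$ is feasible, then

$$
V(\psi)\le\int W_\psi\,d\Pi_{\mu,\nu}\le\mathcal I(\Pi_{\mu,\nu}).
$$

Hence $\Gamma\le\Gamma^*:=\inf_{\mu,\nu}\mathcal I(\Pi_{\mu,\nu})$.

By Stein's identity,

$$
W_{\gamma\psi^\circ}\ge2\gamma E\Big(\frac s{1+A^2}+\frac t{1+B^2}\Big)-\pi^2\gamma^2 .
$$

For a small rational $\gamma>0$, both functions in (3.1) are therefore at least some $\delta>0$. It follows that $\Gamma>0$ and that

$$
\mathcal I(\Pi_{\mu,\nu})\ge\delta(|\mu|+|\nu|), \tag{A.1}
$$

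where $|\cdot|$ denotes total mass.

For $\psi\in\mathcal C$, the functions in (3.1) are continuous and vanish at infinity. Thus $\int W_\psi\,d\Pi_{\mu,\nu}$ is affine and continuous on the vaguely compact convex set $\{|\mu|+|\nu|\le\Lambda\}$. It is also concave in $\psi$. Under these conditions the minimum and the supremum may be interchanged (Fan, 1953). By (3.3) and the density of $\mathcal C$ in $L^2$,

$$
\sup_{\psi\in\mathcal C}\{V(\psi)-\Lambda U(\psi)\}=\min_{|\mu|+|\nu|\le\Lambda}\mathcal I(\Pi_{\mu,\nu}).
$$

By (A.1), the right side equals $\Gamma^*$ for large $\Lambda$. In particular, the infimum is attained.

Both $U$ and $V$ are continuous in the uniform norm. For large $\Lambda$ we may therefore choose $\psi^\Lambda\in\mathcal C_0$ with

$$
V(\psi^\Lambda)-\Lambda U(\psi^\Lambda)\ge\Gamma^*-1/\Lambda .
$$

Since $V\le4L$, this forces $U(\psi^\Lambda)\to0$ as $\Lambda\to\infty$. Fix a rational $\epsilon\in(0,1)$. By concavity, the rule $(1-\epsilon)\psi^\Lambda+\epsilon\gamma\psi^\circ\in\Psi$ is strictly feasible for large $\Lambda$, and its value is at least $(1-\epsilon)(\Gamma^*-1/\Lambda)$. Let $\Lambda\to\infty$ and then $\epsilon\to0$. □

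### A.3. Proof of Theorem 4.2

Put $\mathcal E=(\sum_ia_i^2+\sum_jb_j^2)/r$.

**Step 1: the saving of $g^\circ$.** Let $\partial_{ij}$ now denote the derivative in $Y$ along $\operatorname{Cov}(Y,\xi_{ij})$. Then $d_{ij}(g^\circ)=E\{2\partial_{ij}g^\circ_{ij}-(g^\circ_{ij})^2\}$.

The function $S$ is $r^{-1/2}$-Lipschitz, so $\partial_{ij}S=O(r^{-1/2})$ by Lemma A.1. The derivative of $S^{-1}\arctan(A/S)$ with respect to $S$ is at most $3/S^2$ in absolute value. Hence, uniformly in the data,

$$
\partial_{ij}g^\circ_{ij}=\frac\gamma{S^2}\Big\{\frac{s_i}{1+A_i^2/S^2}+\frac{t_j}{1+B_j^2/S^2}+O(r^{-1/2})\Big\}.
$$

By Jensen's inequality, the second term in braces averages at least $L^{-2}/(1+r/c)$ over a row. The first averages at least $L^{-2}/2$ over a column. Also $(g^\circ_{ij})^2\le\pi^2\gamma^2/S^2$, and $ES^{-2}\ge1/ES^2=1/(\mathcal E+O(1))$.

Fix $\gamma$ small enough. There is then $\kappa_0>0$ such that, for large $r$ and all $\theta$,

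$$
\text{every line average of } d_{ij}(g^\circ)\ \text{ is at least }\ \kappa_0/(1+\mathcal E). \tag{A.2}
$$

**Step 2: the weights.** Fix $M$. Let $U_m,V_m$ be the violation and the value of $\psi_m$ under $(G_r,H_r)$. Define nonrandom weights $\omega_m$ from them as in Definition 4.1.

Each $w_m$ is bounded and Lipschitz. By (i) and (ii), $\widehat V_m-V_m\to0$ in $L^2$, uniformly in $\theta$ and the design. The same argument applies at each fixed argument of the two functions that define $\widehat U_m$.

To pass to the supremum, note that $w_m$ converges uniformly in its other arguments as $A\to\pm\infty$. The functions $E_Zw_m(a+\sqrt sZ,s,\cdot,\cdot)$, indexed by $(a,s)$, are therefore totally bounded in the uniform norm. The same holds with the factors exchanged. A finite net now gives $\widehat U_m-U_m\to0$ in $L^2$, uniformly.

Since $\psi_1=0$, the normalizing sum of the weights is at least $M^{-4}$. Hence $\widehat\omega_m-\omega_m\to0$ in $L^2$. By (ii), also $\chi(S)-\chi(ES)\to0$ in $L^2$. Concavity, the Cauchy–Schwarz inequality and (i) now give a number $r_M$ such that, for $r\ge r_M$ and all $\theta,i,j$,

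$$
d_{ij}(g^M)\ge\chi(ES)\sum_{m\le M}\omega_mW_{\psi_m}(a_i,s_i,b_j,t_j)-M^{-4}. \tag{A.3}
$$

**Step 3: part (a).** A weight $\omega_m$ is positive only if $U_m<M^{-4}$. By (A.3), every line average of $d_{ij}(g^M)$ is at least $-2M^{-4}$. If $\mathcal E\le4M^2$, this is at least

$$
-10M^{-2}/(1+\mathcal E). \tag{A.4}
$$

If $\mathcal E>4M^2$, then $ES-M\ge\sqrt{\mathcal E}/2$, because $ES\ge\sqrt{\mathcal E}$. The correction $g^M$ is bounded and vanishes unless $S<M$. By (ii),

$$
|d_{ij}(g^M)|\le C_M\Pr(S<M)^{1/2}\le2C_Me^{-\kappa r\mathcal E/8}.
$$

After increasing $r_M$, the lower bound (A.4) thus holds for all $\theta$.

Choose $M_r\to\infty$ so slowly that $r\ge r_{M_r}$ for all large $r$. By (A.2), (A.4) and concavity, every line average for $\widehat\eta^*$ is at least

$$
\frac{\kappa_0/M_r-10/M_r^2}{1+\mathcal E}.
$$

This is positive for large $r$.

**Step 4: part (b).** Fix $0<\epsilon<\Gamma/3$. By Lemma 3.1, some $\psi_k$ is strictly feasible for $(G,H)$ and has value greater than $\Gamma-\epsilon$. Since $W_{\psi_k}$ is bounded and Lipschitz, its constraint functions under $(G_r,H_r)$ converge uniformly. Eventually, therefore, $k\le M_r$, $U_k=0$ and $V_k\ge\Gamma-\epsilon$.

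The indices with $V_m\le V_k-\epsilon$ then have total weight at most $M_re^{-\epsilon M_r}\to0$. Every index of positive weight has $V_m\ge-U_m\ge-M_r^{-4}$. Since $\mathcal E$ is bounded, $\chi(ES)=1$ eventually.

Averaging (A.3) over the table gives $\liminf\bar d(g^{M_r})\ge\Gamma-2\epsilon$. By concavity and (A.2), the same bound holds for $\widehat\eta^*$. Let $\epsilon\to0$.

**Step 5: the upper bound in (c).** Let $(\mu,\nu)$ attain (3.4), and put $\Pi=\Pi_{\mu,\nu}$. We may assume that the variance marginals of $\mu,\nu$ are absolutely continuous with respect to those of $G,H$. Indeed, removing the singular parts restricts $\Pi$ to a set determined by the observed $(s,t)$, and this cannot increase $\mathcal I$.

Write $\mu=\int_0^1\mu_u\otimes\delta_{s(u)}\,du$, where $\mu_u$ is a finite measure that depends on $u$ only through $s(u)$. Define $\nu_v$ likewise, and put

$$
\Pi_{uv}=G_u\otimes H_v+\mu_u\otimes H_v+G_u\otimes\nu_v .
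$$

With the variances $s(u),t(v)$ understood, $\Gamma=\iint\mathcal I(\Pi_{uv})\,du\,dv$.

Let $P^i$ be obtained from $P$ by replacing $G_u$ with $\mu_u$ in the law (4.1) of the $i$th row effect only. Define $P_j$ in the same way from $\nu_v$. For a linewise minimax estimator, each $d_{ij}$ is bounded above, and hence also below. Moreover,

$$
\sum_j\int d_{ij}\,dP^i\ge0,\qquad \sum_i\int d_{ij}\,dP_j\ge0 .
$$

Consequently

$$
\int\bar d\,dP\le\frac1{rc}\sum_{i,j}\int d_{ij}\,d(P+P^i+P_j)
=\iint\Big(\int d_{ij}\,dQ_{uv}\Big)du\,dv. \tag{A.5}
$$

In the last expression $i=\lceil ru\rceil$ and $j=\lceil cv\rceil$. The measure $Q_{uv}$ is the product of $\Pi_{uv}$, for $\sqrt r(\alpha_i,\beta_j)$, and the law under $P$ of all other effects.

Reveal those other effects. With $\zeta=(T-\mathsf N\theta)/\sqrt r$, a sufficient statistic for the remaining two is

$$
X_{ij}=\sqrt r\begin{pmatrix}\alpha_i\\ \beta_j\end{pmatrix}+\Sigma_{ij}\begin{pmatrix}\zeta_i\\ \zeta_{r+j}\end{pmatrix},\qquad
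\Sigma_{ij}=r\begin{pmatrix}K_{i+}&K_{ij}\\K_{ij}&K_{+j}\end{pmatrix}^{-1}. \tag{A.6}
$$

Its noise covariance is $\Sigma_{ij}$. By convergence of quantile functions, $\Sigma_{ij}\to\operatorname{diag}(s(u),t(v))$ for almost every $(u,v)$.

Let $m_{uv}$ be the posterior mean of $\sqrt r\eta_{ij}$ in this bivariate problem, and let $\varrho_{uv}(\Sigma_{ij})$ be its Bayes risk. Then

$$
\int d_{ij}\,dQ_{uv}=|\Pi_{uv}|\operatorname{Var}\xi_{ij}-\varrho_{uv}(\Sigma_{ij})-\int E_\theta(\sqrt r\,\widehat\eta_{ij}-m_{uv})^2\,dQ_{uv}. \tag{A.7}
$$

The Bayes risk is continuous at positive definite $\Sigma$. To see this, represent the noise as $\Sigma^{1/2}(Z,Z')^\top$. The posterior mean is jointly continuous in $\Sigma$ and the observation. Its error is, up to sign, a normal variable minus its conditional expectation, so its fourth moment is locally bounded. Uniform integrability gives the continuity.

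The difference of the first two terms in (A.7) therefore tends to $\mathcal I(\Pi_{uv})$ almost everywhere. It is bounded by a constant times the integrable function $|\Pi_{uv}|$. Dropping the last term and applying dominated convergence in (A.5) proves the upper bound.

**Step 6: attainment in (c).** Under $P$, the average of the laws of the $\sqrt r\alpha_i$ is exactly the effect marginal of $G$. The weak law for independent triangular arrays shows that their sample mean tends to zero and that their sample second moment converges. Together with $s_{\lceil ru\rceil}\to s(u)$, it also gives $G_r\to G$ in probability. The same holds for columns.

Every subsequence thus has a further subsequence along which the assumptions of (b) hold almost surely. By (a), $\bar d(\theta,\widehat\eta^*)\ge0$, so Fatou's lemma completes the proof. □

### A.4. Proofs for Section 5

**Proof of Theorem 5.1.** Suppose that $\Gamma=\Gamma_A+\Gamma_B$. By (3.3), a sequence of feasible rules converges in $L^2$ to the linear Bayes rule

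$$
\frac{s}{s+\tau_A^2}A+\frac{t}{t+\tau_B^2}B .
$$

A subsequence converges almost everywhere. By Fatou's lemma, the risk of the linear rule, averaged over $b\sim H$, is at most $s+t$ for every $a$. This is impossible, because its squared bias is unbounded in $a$.

Put $\lambda=\sqrt{\Gamma_B/\Gamma_A}\ge1$. For the upper bound, the measure $\lambda N(0,\lambda^2\tau_B^2)$ has a density at least that of $H$. We may take it as $H+\nu$ in (3.4), with $\mu=0$. This gives

$$
\Gamma\le\lambda\Big(\Gamma_A+\frac{t^2}{t+\lambda^2\tau_B^2}\Big)
\le\lambda\Gamma_A+\frac{t^2}{\lambda\tau_B^2}
=\Big(2+\frac t{\tau_B^2}\Big)\sqrt{\Gamma_A\Gamma_B}.
$$

For the lower bound we use limited translation rules. Let $h_k$ be truncation to $[-k,k]$, and put

$$
\psi=\sqrt{\Gamma_A}\,h_k\Big(\frac A{\sqrt{s+\tau_A^2}}\Big)+\sqrt{\Gamma_B}\,h_{k'}\Big(\frac B{\sqrt{t+\tau_B^2}}\Big),\qquad k=0.9,\quad k'=\frac{0.9}\lambda .
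$$

The cross term in $W_\psi$ vanishes on integration against either $G$ or $H$. The unbiased estimate of the saving of the first summand is $\Gamma_A(2h_k'-h_k^2)$. It is at least $-k^2\Gamma_A$, and its mean under $G$ is $\Gamma_Ae(k)$, where

$$
e(k)=1-2E(Z-k)_+^2=1-2\{(1+k^2)(1-\Phi(k))-k\phi(k)\}.
$$

The second summand is analogous.

The function $e$ is concave, with $e(0)=0$ and $e(0.9)=0.812\ldots$. Hence $e(k')\ge0.81/\lambda$. The two functions in (3.1) are therefore at least

$$
-0.81\,\Gamma_A+0.81\,\Gamma_B/\lambda\ge0,\qquad -0.81\,\Gamma_B/\lambda^2+0.81\,\Gamma_A=0 .
$$

The rule is feasible, and its value is at least $0.81(\Gamma_A+\Gamma_B/\lambda)$. □

**Proof of Theorem 5.2.** The functional $\mathcal I$ is a supremum of linear functionals, and hence convex. By symmetry, we may take $\mu=\nu$ in (3.4).

Let $f$ be the density of $G*N(0,s)$, and let $f_\mu$ be that of $\mu*N(0,s)$. Put $F=\frac12+f_\mu/f$. Under $\Pi=\Pi_{\mu,\mu}$, the observations have density $f(A)f(B)\{F(A)+F(B)\}$. Tweedie's formula gives

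$$
\psi_\Pi(A,B)=-s\Big\{\frac{f'(A)}{f(A)}+\frac{f'(B)}{f(B)}+k(A,B)\Big\},\qquad k(A,B)=\frac{F'(A)+F'(B)}{F(A)+F(B)}.
$$

For independent $A,\tilde A,B,\tilde B$ with density $f$, define

$$
\iota=E\{\psi_\Pi(A,B)-\psi_\Pi(A,\tilde B)-\psi_\Pi(\tilde A,B)+\psi_\Pi(\tilde A,\tilde B)\}^2 .
$$

We claim that $\iota>0$. Otherwise continuity gives $2k(x,z)=k(x,x)+k(z,z)$ for all $x,z$, which is equivalent to

$$
\{F(x)-F(z)\}\Big\{\frac{F'(x)}{F(x)}-\frac{F'(z)}{F(z)}\Big\}=0 .
$$

Since $F$ is real analytic, either $F$ or $F'/F$ is constant. As $F\ge\frac12$ on the whole line, $F$ is constant in both cases. Then $\Gamma=\mathcal I(\Pi)=2F\,\mathcal I(G\otimes G)\ge\mathcal I(G\otimes G)$, contrary to assumption.

Return to (A.5) and (A.7). Here $\Pi_{uv}=\Pi$ and $Q_{uv}\ge P$, and $m_{uv}=m_{ij}$ depends only on the cell. Let $\mathbb E$ denote expectation over the data and $P$. Keeping the last term of (A.7) gives

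$$
\int\bar d\,dP\le\Gamma+o(1)-\frac1{rc}\sum_{i,j}\mathbb E(\sqrt r\,\widehat\eta_{ij}-m_{ij})^2. \tag{A.8}
$$

All $2\times2$ interaction contrasts of an additive table vanish. By the Cauchy–Schwarz inequality, the average in (A.8) is therefore at least $1/16$ times the average, over $i,i',j,j'$, of

$$
\mathbb E(m_{ij}-m_{ij'}-m_{i'j}+m_{i'j'})^2 .
$$

Index these rows and columns by $u,u',v,v'\in(0,1)$ as in Step 5. For almost every such choice, the indices are eventually distinct and the four matrices $\Sigma$ tend to $sI$. The covariance of the four relevant coordinates of $\zeta$ tends to $I/s$. By (A.6), the four sufficient statistics converge jointly in law to $(A,B),(A,\tilde B),(\tilde A,B),(\tilde A,\tilde B)$.

Joint continuity of the posterior mean and Fatou's lemma show that the lower limit of the averaged squared contrast is at least $\iota$. Thus (A.8) gives the theorem with $\varepsilon=\iota/16$. □
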